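# Learning high-dimensional controlled dynamical systems over long horizons: an exponential lower bound for online backpropagation and a way around it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural ordinary differential equations are trained by propagating an error signal backward along the inference dynamics. We study how the number of trajectories needed for learning depends on the inference time $T$. We work in Urbani's teacher-student model with a quadratic Gaussian force field and noiseless dynamics, sending the dimension to infinity at fixed $T$. We prove that every optimizer that sees only online losses and adjoint gradients, and has bounded iterates, needs exponentially many trajectories in $T$ before it aligns with the teacher. A Hebbian rule applied to the same data reaches squared error $\delta$ from $O(1/\delta)$ trajectories, uniformly in $T\ge1$. Under an explicit condition on the couplings, satisfied by the values simulated in the original work, we reduce this to $O(\min\{T,\log(1/\delta)\}^2)$.

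## 1 Introduction

A neural ODE [2] has two clocks: the inference time of the dynamical system and the training time of its parameters. Many applications call for a long inference time, and gradients are known to behave badly in that regime. Two explanations are possible. The endpoints of a long trajectory may carry little usable information about the parameters, or backpropagation may fail to extract the information that is there.

Urbani [1] recently introduced models in which one can decide between them. A teacher evolves in a Gaussian force field that depends on a hidden control vector. A student knows the field, observes the two ends of each trajectory, and learns the control by online stochastic gradient descent (SGD). Dynamical mean field theory (DMFT) predicts the learning curves, which are compared with simulations for $T=0.5$ and $T=1$.

We ask how far this picture extends in $T$. The answer comes from two properties of the model:

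- The teacher forgets its initial condition exponentially fast. A student started from that condition never comes close to the teacher's late trajectory, so its gradient is almost pure noise.
- The teacher is dissipative, and its final state remains correlated with the force that sustains it. This correlation does not decay with $T$. It can be amplified by reconstructing the trajectory backward from its end.

### 1.1 Related Literature

Vanishing and exploding gradients go back to [3]. Their connection with Lyapunov exponents is proved for recurrent networks in [4] and for neural ODEs in [6], and the roughness of long-horizon losses is studied in [5]. These works concern gradients and landscapes. They do not bound the number of samples, and an optimizer can always rescale a large gradient. Lower bounds based on the signal-to-noise ratio of gradients [7] or on statistical queries [8] are known for feed-forward problems. Inference from steady-state snapshots was studied for asymmetric Ising models in [9]. The mean-field theory of chaos in Gaussian force fields is developed in [10].

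Our high-dimensional limit uses Gaussian conditioning [11], in the form of [12], and a basis of trees in the spirit of [13]. Our algorithm borrows from multi-layer message passing [14] and from the progressive lengthening of the time window in data assimilation [15]. The chain sums below are the series behind signature kernels [16]. To our knowledge, no bound on the dependence of the sample size on $T$ was available for the model of [1].

### 1.2 Contribution

We consider the explicit model of [1, Sec. 5], with covariance $G(u,v)=g_1uv+g_2u^2/2$, where $g_1>0$ and $g_2\ge0$. The ratio of control dimension to state dimension is $\sigma$. All statements concern the limit of infinite dimension at fixed $T$ and fixed sample size.

- **Theorem 1.** For large $T$, a learner with bounded iterates that sees one loss and one gradient per trajectory needs $\sigma\exp(2\sqrt{g_1}\,T-O(\sqrt T))$ trajectories to reach even the overlap $e^{-\sqrt T}$. For $g_2=0$ the rate $2\sqrt{g_1}$ is sharp.
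- **Theorem 2.** For all $T\ge1$, a Hebbian rule reaches squared error $\delta$ from $O(\sigma/\delta)$ final states.
- **Theorem 3.** If $\max(g_2,g_2^2)<2g_1$ and $T\ge 1$, then $O(\sigma\min\{T,\log(1/\delta)\}^2)$ trajectories suffice. In particular $O(\sigma T^2)$ trajectories give arbitrarily small error. The condition holds for the values $g_1=g_2=0.8$ used in [1].

## 2 The model and the training pipeline

### 2.1 The data model: the Teacher

States lie in $\mathbb R^d$ and controls in $\mathbb R^{d_\theta}$. We divide the Euclidean inner products by $d$ and $d_\theta$ respectively, and take all norms and gradients with respect to these normalized products.

Let $M(u,v,\theta)$ and $N(u,v,w)$ be independent trilinear forms whose coefficients in orthonormal bases are independent $\mathcal N(0,1/d)$ variables. A *contraction*, such as $M(u,\cdot,\theta)$, is the vector obtained by leaving one slot open. There are six kinds. The field

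$$r(x,\theta)=\sqrt{g_1}\,M(\cdot,x,\theta)+\sqrt{g_2/2}\,N(\cdot,x,x)$$

is the Gaussian field with covariance $G$. The control $\theta^*$ and the initial states $z_1,\dots,z_n$ are independent uniform unit vectors. With the confinement used in the simulations of [1], the teacher obeys

$$\dot x_\alpha=-|x_\alpha|^2x_\alpha+r(x_\alpha,\theta^*),\qquad x_\alpha(0)=z_\alpha .$$

The dataset is $\{z_\alpha,x_\alpha(T)\}_{\alpha\le n}$.

### 2.2 The Student and online learning

The student $y$ solves the same equation from $z_\alpha$ with control $\theta$. Its loss is $L_\alpha(\theta)=\frac12|y(T)-x_\alpha(T)|^2$. The gradient is

$$\nabla L_\alpha=\sqrt{g_1}\int_0^TM(\pi(s),y(s),\cdot)\,ds,\tag{2.1}$$

where $\pi(T)=y(T)-x_\alpha(T)$ and

$$-\dot\pi=-|y|^2\pi-2\langle y,\pi\rangle y+\sqrt{g_1}\,M(\pi,\cdot,\theta)+\sqrt{g_2/2}\,\big(N(\pi,\cdot,y)+N(\pi,y,\cdot)\big).\tag{2.2}$$

At epoch $\alpha$, an *online learner* chooses $\theta_\alpha$ and receives $L_\alpha(\theta_\alpha)$ and $\nabla L_\alpha(\theta_\alpha)$. Its choices and its output $\hat\theta$ are arbitrary measurable functions of the earlier answers and of an independent random seed. We only require that each $|\theta_\alpha|$ be bounded in probability as $d\to\infty$. The bound may depend on $T$ and $n$.

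This class contains the pipeline of [1] with any dimension-independent learning rate schedule. It also allows weight decay, momentum, clipping, mini-batches and Adam.

### 2.3 Contraction algorithms

A *contraction algorithm* starts from the data, performs a fixed finite sequence of contractions, and outputs a fixed linear combination of the results. The sequence and the coefficients do not depend on $d$. Its running time is therefore linear in the size of $M$ and $N$.

### 2.4 High-dimensional asymptotics

We send $d\to\infty$ with $d_\theta/d\to\sigma\in(0,\infty)$, keeping all other parameters fixed. The symbol $o(1)$ denotes convergence to zero in probability. The constants $c>0$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $g_1$ and $g_2$.

## 3 Methods

### 3.1 The high-dimensional limit

We build finite trees of two types. The leaves $z_1,\dots,z_n$ are state trees. The leaves $\theta^*,\omega_1,\dots,\omega_{n+1}$ are control trees, where the $\omega_\alpha$ stand for auxiliary independent uniform unit vectors. If $\mathsf a,\mathsf b$ are state trees and $\mathsf c$ is a control tree, then

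$$[\mathsf a,\mathsf c]_1,\quad[\mathsf a,\mathsf c]_2,\quad[\mathsf a,\mathsf b]_4,\quad[\mathsf a,\mathsf b]_5,\quad[\mathsf a,\mathsf b]_6$$

are state trees, and $[\mathsf a,\mathsf b]_3$ is a control tree.

Let $H$ and $\Theta$ be the Hilbert spaces with the state trees and the control trees as orthonormal bases. The bracket $[\cdot,\cdot]_j$ extends to an isometry $S_j$ on the corresponding tensor product. The ranges of the $S_j$ are orthogonal to one another and to the leaves. On these spaces define

$$\begin{aligned}M(u,v,\theta)&=\langle u,[v,\theta]_1\rangle+\langle v,[u,\theta]_2\rangle+\sqrt\sigma\,\langle\theta,[u,v]_3\rangle,\\ N(u,v,w)&=\langle u,[v,w]_4\rangle+\langle v,[u,w]_5\rangle+\langle w,[u,v]_6\rangle .\end{aligned}$$

Each contraction is the sum of one *creation* term and two *annihilation* terms. For example,

$$M(u,v,\cdot)=\sqrt\sigma\,[u,v]_3+(S_1^*u)(v,\cdot)+(S_2^*v)(u,\cdot),$$

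where a tensor is paired with the indicated vector in the indicated factor. All equations of Section 2 make sense in $H$ and $\Theta$.

**Lemma 1.** *There are random linear maps $\iota:H\to\mathbb R^d$ and $\iota:\Theta\to\mathbb R^{d_\theta}$, of norm at most one, with the following properties up to $o(1)$.*

1. *They send each leaf to the corresponding random vector.*
2. *Uniformly on compact sets, they preserve inner products and commute with contractions.*
3. *Uniformly for $\theta$ in a compact set, the trajectories and the gradient at a control $\iota\theta+o(1)$ are the images of their counterparts at $\theta$.*

*Proof.* List the trees with the leaves first and with children before parents. We construct orthonormal vectors $e_{\mathsf a}$ for the first $\lfloor\sqrt d\rfloor$ trees, set $\iota\mathsf a=e_{\mathsf a}$, and send the other trees to zero.

For the leaves, apply Gram–Schmidt to the corresponding random vectors. For $[\mathsf a,\mathsf b]_j$, reveal the $j$-th kind of contraction of $e_{\mathsf a}$ and $e_{\mathsf b}$, project it orthogonally to the earlier vectors, and normalize.

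The tensor coefficients that enter this projection are orthogonal to all those revealed before. Indeed, an earlier contraction of the same form either used a different pair with the same open slot, or had an earlier basis vector in the slot that is now open. Conditionally on the past, the projection therefore has independent $\mathcal N(0,1/d)$ coordinates. Its norm tends to $1$, or to $\sqrt\sigma$ when $j=3$.

Now fix a coefficient of $M$ or $N$ on a triple $(e_{\mathsf a},e_{\mathsf b},e_{\mathsf c})$. Consider the first step that contracts two of these vectors in their respective slots. There are three cases.

- If the third vector is created at that step, the coefficient tends to $1$ or $\sqrt\sigma$.
- If it is created later, the coefficient is zero.
- If it was created earlier, the coefficient has not yet been revealed, so it is $\mathcal N(0,1/d)$.

These limits are the coefficients of the forms on trees. Each contraction of basis vectors lies in the span of a fixed finite set of basis vectors, so property 2 holds on basis vectors.

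By a net argument, the norms of $M$ and $N$ are bounded independently of $d$ with probability tending to one. This extends property 2 to compact sets. The cubic confinement keeps all trajectories bounded. The images of the solutions in $H$ solve the finite-dimensional equations up to $o(1)$, and Gronwall's inequality gives property 3. ∎

From now on we work in $H$ and $\Theta$ unless stated otherwise. Let $H_\alpha$ be spanned by the trees generated from $z_\alpha$ by the brackets $4,5,6$ and by the brackets $1,2$ with arbitrary control trees. These spaces are mutually orthogonal, and every tree in $H_\alpha$ contains $z_\alpha$.

### 3.2 Chain sums

Order the points of $[0,T]^2$ coordinatewise. For a bounded kernel $K$ and $p\le q$, set

$$\mathcal R_K(p,q)=\sum_{j\ge0}\ \int_{p<p_1<\dots<p_j<q}\ \prod_{i=1}^jK(p_i)\,dp_i .$$

The function $f=\mathcal R_K(0,\cdot)$ is the unique bounded solution of $f(q)=1+\int_{p<q}K(p)f(p)\,dp$.

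**Lemma 2.** *Let $0\le K\le\ell$ and $K'\ge0$ on the rectangle between $p$ and $q$, whose sides are at most $\tau$. Then:*

- (a) $\mathcal R_K(p,q)\le e^{2\sqrt\ell\,\tau}$;
- (b) $\mathcal R_K(p,q)\ge\mathcal R_K(p,p')\,\mathcal R_K(p',q)$ *for* $p\le p'\le q$;
- (c) $\mathcal R_{K+K'}(p,q)\le\mathcal R_K(p,q)\exp\int K'$, *the integral being over the rectangle*;
- (d) $\mathcal R_{\gamma K}(p,q)\le\gamma^{e\sqrt\ell\,\tau}\,\mathcal R_K(p,q)$ *for* $1\le\gamma\le e^2$.

*Proof.* The $j$-th term is at most $(\ell\tau^2)^j/j!^2$, which gives (a). For (b), concatenate chains. For (c), expand the product and drop the order constraints between points weighted by $K$ and points weighted by $K'$. For (d), the function $f(u)=\log\mathcal R_{e^uK}(p,q)$ is convex and nonnegative. Hence $f(u)-f(0)\le uf(2)/2$ on $[0,2]$, and (a) bounds $f(2)$. ∎

### 3.3 DMFT for the inference dynamics

Fix $z=z_\alpha$. Call a control *fresh* if none of its trees contains $z$. Let $H^f\subset H_\alpha$ be spanned by the trees generated from $z$ by the bracket $4$ and by the bracket $1$ with fresh control trees.

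If $\theta$ is fresh and $y\in H^f$, all annihilation terms in $r(y,\theta)$ vanish. The student therefore stays in $H^f$. With $\Lambda_y(t)=\int_0^t|y|^2$ and $\tilde y=e^{\Lambda_y}y$, it satisfies

$$\tilde y(t)=z+\int_0^t\Big(\sqrt{g_1}\,[\tilde y,\theta]_1+\sqrt{g_2/2}\,[\tilde y,y]_4\Big)ds.\tag{3.1}$$

Let $C_y(t,s)=\langle y(t),y(s)\rangle$ and $\tilde C_y(t,s)=\langle\tilde y(t),\tilde y(s)\rangle$. Taking inner products in (3.1) gives

$$\tilde C_y=\mathcal R_{g_1|\theta|^2+g_2C_y/2}(0,\cdot).\tag{3.2}$$

In the integral equation behind (3.2), the quadratic term is a nonnegative source. Thus $C_y>0$, and $\tilde C_y$ is nondecreasing in each variable. Lemma 2(b) gives

$$|\tilde y(t)|^2\ge|\tilde y(s)|^2\sum_{j\ge0}\frac{\big(g_1|\theta|^2(t-s)^2\big)^j}{j!^2},\qquad s\le t.\tag{3.3}$$

Moreover $|\dot{\tilde y}|=|\tilde y|\,(g_1|\theta|^2+g_2|y|^2/2)^{1/2}$. Hence $|y|$ decreases whenever $|y|^4>g_1|\theta|^2+g_2|y|^2/2$. With $a=1+|\theta|$, it follows that

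$$|y|^2\lesssim a,\qquad|\dot{\tilde y}|\lesssim a|\tilde y|.\tag{3.4}$$

The teacher is the case $\theta=\theta^*$. For it we write $C$, $\Lambda$ and $\mu(t)=C(t,t)$. For teacher quantities, a tilde means multiplication by $e^{\Lambda}$ in each time variable.

**Lemma 3.** *Let $q_+$ be the positive root of $q^2=g_1+g_2q/2$, and let $\mu_+=\max(1,q_+)$. There is $\mu_->0$ such that $\mu_-\le\mu(t)\le\mu_+$ for all $t$. Moreover $e^{2\Lambda(T)}\gtrsim e^{2\sqrt{g_1}T}/T$ for $T\ge1$.*

*Proof.* The upper bound was just shown. By (3.3),

$$\mu(t+1)\ge(1+g_1)\exp\Big(-2\int_t^{t+1}\mu\Big)\mu(t).$$

Since $|\dot\mu|\lesssim\mu$, the function $\mu$ changes by a bounded factor in unit time. Therefore $\mu(t+1)\ge\mu(t)$ whenever $\mu(t)$ is below a suitable constant, which gives $\mu_-$. The last claim follows from (3.3) with $s=0$ and Stirling's formula. ∎

## 4 Learning curves: online training

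**Theorem 1.** *Let $g_1>0$ and $g_2\ge0$. There are constants $A$ and $T_0$, depending only on $g_1,g_2$, with the following property. Suppose that $T\ge T_0$ and*

$$n\le\sigma\exp\big(2\sqrt{g_1}\,T-A\sqrt T\big).$$

*Then every online learner satisfies, with probability tending to one,*

$$|\langle\hat\theta,\theta^*\rangle|\le e^{-\sqrt T}|\hat\theta|,\qquad L_\alpha(\theta_\alpha)\ge\tfrac12|x_\alpha(T)|^2-e^{-\sqrt T}\quad\text{for all }\alpha\le n.$$

Throughout training, the student thus does essentially no better than predicting zero.

### 4.1 Decorrelation of Teacher and Student

Let $\theta$ be fresh. Let $\theta^\parallel$ be the projection of $\theta^*$ on $\mathbb R\theta$, and put $\varrho=|\theta^\parallel|$. Let $H_\theta\subset H^f$ be the smallest closed subspace that contains $z$ and is stable under $[\cdot,\theta]_1$ and $[\cdot,\cdot]_4$. It contains the whole student trajectory. Write $P$ for the projection onto it.

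**Lemma 4.** *If $T\ge2$ and $\varrho\le1/T$, then $|Px(t)|\lesssim e^{-\Lambda(t)}$ on $[0,T]$.*

*Proof.* We have $H_\theta=\mathbb Rz\oplus[H_\theta,\theta]_1\oplus[H_\theta,H_\theta]_4$. Hence $P[u,\theta^*]_1=[Pu,\theta^\parallel]_1$ and $P[u,v]_4=[Pu,Pv]_4$. Projecting (3.1), the kernel $F(t,s)=\langle Px(t),Px(s)\rangle$ satisfies

$$\tilde F=\mathcal R_{g_1\varrho^2+g_2F/2}(0,\cdot).$$

As before, $F\ge0$. Also $F\le C$, because $\tilde C-\tilde F$ solves a linear Volterra equation with nonnegative kernel and source.

Put $K_0=g_1+g_2C/2$. Since $\varrho\le1/2$ and $C\le\mu_+$, there is a constant $\gamma<1$ with $g_1\varrho^2+g_2F/2\le\gamma K_0$. Evaluate all chain sums between $0$ and $(t,t)$. For $l\ge1$, Hölder's inequality and Lemma 2(a) give

$$\frac{F(t,t)}{C(t,t)}\le\frac{\mathcal R_{\gamma K_0}}{\mathcal R_{K_0}}\le\Big(\frac{\mathcal R_{\gamma^lK_0}}{\mathcal R_{K_0}}\Big)^{1/l}\le\Big(\frac{e^{O(\gamma^{l/2})t}}{\mu_-e^{2\mu_-t}}\Big)^{1/l}.$$

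Taking $l$ to be a large constant shows that $F(t,t)\lesssim e^{-ct}$. By Cauchy–Schwarz, $g_1\varrho^2+g_2F/2$ then has integral $O(1)$ over $[0,T]^2$. Lemma 2(c) gives $\tilde F\lesssim1$. ∎

### 4.2 Signal and noise in one epoch

**Lemma 5.** *There are constants $A_1\ge2$ and $T_0$ such that the following holds for $T\ge T_0$. If $\theta$ is fresh and $\varrho\le e^{-A_1\sqrt T}$, then*

$$\nabla L_\alpha(\theta)=\kappa\,\theta^*+\kappa'\theta+\eta,\qquad \frac{\kappa^2}{|\eta|^2}\le\Delta:=\frac1\sigma\,e^{-2\sqrt{g_1}T+A_1\sqrt T}.$$

*Every tree of $\eta$ contains $z_\alpha$. For fixed $T$, the norm $|\eta|$ is bounded away from zero on bounded sets of such controls.*

*Proof.* **The adjoint field.** Define

$$\mathcal J_su=\sqrt{g_1}\,[u,\theta]_1+\sqrt{g_2/2}\,\big([u,y(s)]_4+[y(s),u]_4\big).$$

In (2.2), the annihilation terms acting on $\theta$ or on $y$ vanish, because $\theta$ is fresh and $y\in H^f$. Hence $\pi=\pi^f+\pi'$, where $\pi'\in H_\alpha$ lies in the ranges of $S_2,S_5,S_6$, and $\pi^f\in H^f$ solves

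$$-\dot\pi^f=-|y|^2\pi^f-2\langle y,\pi^f\rangle y+\mathcal J_s^*\pi^f .$$

The operator $\mathcal J_s^*$ preserves $H_\theta$. By (3.1),

$$\mathcal J_s^*\tilde x(u)=\int_0^uk(s,u')\,\tilde x(u')\,du',\qquad k(s,u)=g_1\langle\theta,\theta^*\rangle+g_2\langle y(s),x(u)\rangle .$$

Iterating, we obtain modulo $H_\theta$

$$\pi^f(s)\equiv-e^{\Lambda_y(s)-\Lambda_y(T)}e^{-\Lambda(T)}\Big(\tilde x(T)+\int_0^T\Gamma(s,u)\,\tilde x(u)\,du\Big).\tag{4.1}$$

Here $\Gamma(s,u)$ is the sum over $j\ge1$ of the integrals of $\prod_{i\le j}k(s_i,u_i)$ over $T>s_1>\dots>s_j>s$ and $T>u_1>\dots>u_j=u$.

Lemma 4 and (3.4) give $|k(s,u)|\lesssim a\,b(u)$, where $b(u)=\varrho+e^{-\Lambda(u)}$ has integral $O(1)$. The $j$-th term is thus at most $b(u)\,O(a(T-s))^j/(j!\,(j-1)!)$. For a constant $c_1$, this yields

$$|\Gamma(s,u)|\lesssim b(u)E(s),\qquad E(s)=e^{c_1\sqrt{a(T-s)}}.$$

**Two integrals.** Put $w(s)=|\tilde y(s)|/|\tilde y(T)|\le1$ and $I=\int_0^TwE\,ds$. Then

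$$\int_0^Tw^2\,ds\gtrsim\frac1a,\qquad I\le\frac{e^{O(\sqrt T)}}a.\tag{4.2}$$

The first bound follows from (3.4). The second is immediate for $|\theta|\le1$. For $|\theta|\ge1$, the inequality $j!^2\le(2j)!$ in (3.3) gives $w(s)\lesssim e^{-ca(T-s)}$, so that $I\lesssim1/a$.

**The signal.** By (2.1),

$$\nabla L_\alpha=\sqrt{g_1}\int_0^T(S_1^*\pi^f)(y,\cdot)\,ds+\eta,\qquad\eta=\sqrt{g_1\sigma}\;S_3\int_0^T\pi\otimes y\,ds.$$

The part of $\pi^f$ omitted in (4.1) lies in $H_\theta$ and contributes a multiple of $\theta$. For the rest, we use

$$(S_1^*\tilde x(u))(y(s),\cdot)=\sqrt{g_1}\,\theta^*\int_0^u\langle\tilde x(u'),y(s)\rangle\,du'.$$

By Lemma 4, the last integral is $O(T|y(s)|)$. Since $e^{\Lambda_y(s)-\Lambda_y(T)}|y(s)|=w(s)|y(T)|$, we get

$$|\kappa|\lesssim Te^{-\Lambda(T)}|y(T)|\,I.\tag{4.3}$$

**The noise.** For large $T$, Lemmas 3 and 4 give $|(1-P)x(T)|\ge c$. Let $f$ be the unit vector in this direction. It is orthogonal to $H_\theta$ and to $\pi'$.

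Pair $\int\pi\otimes y$ with the unit tensor $f\otimes y(T)/|y(T)|$, using (4.1). For the first term of (4.1), use $\langle\tilde y(s),\tilde y(T)\rangle\ge|\tilde y(s)|^2$. For the second, use $\int_0^Te^{\Lambda(u)-\Lambda(T)}b(u)\,du\lesssim\varrho+Te^{-\Lambda(T)}$. The result is

$$\frac{|\eta|}{\sqrt\sigma\,|y(T)|}\ge c\int_0^Tw^2\,ds-O\big(\varrho+Te^{-\Lambda(T)}\big)\,I.$$

By (4.2), the right side is at least a constant times $1/a$ once $A_1$ and $T_0$ are large. Combining this with (4.2), (4.3) and Lemma 3 bounds $\kappa^2/|\eta|^2$ as claimed. Finally, $|y(T)|\ge e^{-\Lambda_y(T)}\ge e^{-O(aT)}$ gives the lower bound on $|\eta|$. ∎

### 4.3 Proof of Theorem 1

Take $A=4A_1$, so that $n\Delta<e^{-2A_1\sqrt T}$. Treat the normalized output as one more query. By discarding an event of arbitrarily small probability, we may assume that all queries have norm at most some $R$ independent of $d$.

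We first reduce the learner, at finite $d$. Rotating the control space, which acts on $\theta^*$ and on the last slot of $M$, preserves the law of the instance and rotates the gradients accordingly. By induction, the conditional law of the instance given the learner's history is invariant under all rotations that fix the vectors exchanged so far.

Before each query we may therefore apply an independent uniform rotation of this kind to the instance, without changing the joint law of the history and $\theta^*$. In the frame of the instance, the new component of the query then points in an independent uniform direction. So we may assume that

$$\theta_\alpha\in E_{\alpha-1}+\mathbb R\omega_\alpha,\qquad E_\alpha=\operatorname{span}\{\omega_\beta,\nabla L_\beta(\theta_\beta):\beta\le\alpha\}.$$

We claim that, with probability tending to one, an orthonormal basis of $E_\alpha$ is within $o(1)$ of the image under $\iota$ of a random orthonormal family in $\Theta$ with three properties:

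- it ranges over a fixed compact set;
- it contains no leaf with index larger than $\alpha$;
- the squared projection of $\theta^*$ on its span is at most $\alpha\Delta$.

Assume the claim for $\alpha-1$. Adjoining the leaf $\omega_\alpha$ does not change the projection of $\theta^*$. The query is $\iota\theta+o(1)$, where $\theta$ lies in the enlarged span, is fresh, and has $\varrho^2\le n\Delta$. Lemmas 1 and 5 apply.

Let $\theta^\perp$ be the part of $\theta^*$ orthogonal to the enlarged span. The new component of the gradient is $\kappa\theta^\perp+\eta$, and $\eta$ is orthogonal to $\theta^*$ and to all earlier vectors. Adjoining this component increases the squared projection by

$$\frac{\kappa^2|\theta^\perp|^4}{\kappa^2|\theta^\perp|^2+|\eta|^2}\le\Delta .$$

Since $|\eta|$ is bounded below, the normalization is continuous. It therefore preserves both compactness and the $o(1)$ approximation. This proves the claim, and with it the bound on the overlap.

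At each epoch, Lemma 4 also gives $2L_\alpha\ge|(1-P)x(T)|^2\ge\mu(T)-O(e^{-2\Lambda(T)})$. Lemma 1 transfers this to the stated bound on the loss. ∎

**Sharpness for $g_2=0$.** Query $\theta=0$ at every epoch. Then $y(s)=e^{-\Lambda_y(s)}z$, and (2.2) shows that the gradient is a fixed nonzero multiple of

$$M(x(T)+bz,z,\cdot)=\sqrt{g_1}\,Te^{-\Lambda(T)}\theta^*+\sqrt\sigma\,[x(T)+bz,z]_3,\qquad b=O(1).$$

In this case (3.2) gives $e^{2\Lambda(T)}\lesssim e^{2\sqrt{g_1}T}$. For $T\ge1$, the rescaled average of $n$ gradients thus has squared error $O(\sigma e^{2\sqrt{g_1}T}/n)$.

## 5 Learning curves: contraction algorithms

### 5.1 A Hebbian rule

**Theorem 2.** *Let $g_1>0$, $g_2\ge0$ and $T\ge1$. Put $h=\sqrt{g_1}\int_0^Te^{\Lambda(s)-\Lambda(T)}C(s,T)\,ds$. The estimator*

$$\hat\theta=\frac1{nh}\sum_{\alpha=1}^nM\big(x_\alpha(T),x_\alpha(T),\cdot\big)$$

*satisfies, in probability,*

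$$|\hat\theta-\theta^*|^2\longrightarrow\frac{\sigma\mu(T)^2}{nh^2}\le\frac{9\mu_+^2}{g_1}\,\frac\sigma n .$$

*Proof.* By (3.1), the $\alpha$-th summand equals $h\theta^*+\sqrt\sigma\,[x_\alpha(T),x_\alpha(T)]_3$. The last terms are orthogonal for different $\alpha$, so Lemma 1 gives the limit. Monotonicity of $\tilde C$ gives $C(s,T)\ge e^{\Lambda(s)-\Lambda(T)}\mu(s)$, and hence $h\ge\frac12\sqrt{g_1}\,(1-e^{-2\Lambda(T)})$. Finally $(e^{2\Lambda})'=2\tilde C(t,t)\ge2$, so $e^{2\Lambda(T)}\ge3$ and $h\ge\sqrt{g_1}/3$. ∎

An error of order $1/n$ does not guarantee good predictions at time $T$, since the flow may amplify it exponentially. The next theorem removes this limitation.

**Theorem 3.** *Assume*

$$\max(g_2,g_2^2)<2g_1.\tag{H}$$

*There is a constant $A$, depending only on $g_1,g_2$, with the following property. If $T\ge1$, $0<\delta\le1/2$ and*

$$n\ge A\sigma\min\{T,\log(1/\delta)\}^2,$$

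*then some contraction algorithm achieves $|\hat\theta-\theta^*|^2\le\delta$ with probability tending to one. If also $T\ge A\log(1/\delta)$, the algorithm needs only the final states.*

The algorithm computes all contractions of the data up to some depth, without mixing trajectories, and outputs their best linear combination. Its depth and coefficients depend on $g_1,g_2,\sigma,T,n,\delta$.

### 5.2 The known subspaces

Let $U_\alpha^0$ be the span of the observed states of trajectory $\alpha$, and let $W^0=\{0\}$. Obtain $U_\alpha^{k+1}$ by adjoining to $U_\alpha^k$ all state-valued contractions of vectors from $U_\alpha^k$ and $W^k$. Obtain $W^{k+1}$ by adjoining to $W^k$ all $M(u,v,\cdot)$ with $u,v$ in the same $U_\alpha^k$. Let $U_\alpha$ and $W$ be the closures of the unions, and put

$$\varepsilon=\operatorname{dist}(\theta^*,W)^2 .$$

By Lemma 1, the projection of $\theta^*$ on $W^k$ defines a contraction algorithm. Its limiting squared error tends to $\varepsilon$ as $k\to\infty$. It therefore suffices to prove $\varepsilon<\delta$.

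**Lemma 6.** *We have $U_\alpha\subset H_\alpha$. In any of the above contractions with arguments in $U_\alpha$ and $W$, the annihilation terms involving $S_2^*,S_3^*,S_5^*,S_6^*$ belong to $U_\alpha$ or $W$.*

*Proof.* Let $X_\alpha$ be the closed span of the trajectory $x_\alpha$. By (3.1), $S_1^*X_\alpha\subset X_\alpha\otimes\theta^*$ and $S_4^*X_\alpha\subset X_\alpha\otimes X_\alpha$, while $S_2^*,S_5^*,S_6^*$ vanish on $X_\alpha$. Setting the spaces of index $-1$ to zero, we show by induction that

$$\begin{aligned}U_\alpha^k&\subset X_\alpha+\sum_{j=1,2}[U_\alpha^{k-1},W^{k-1}]_j+\sum_{j=4,5,6}[U_\alpha^{k-1},U_\alpha^{k-1}]_j\subset H_\alpha,\\ W^k&\subset\mathbb R\theta^*+\sum_\beta[U_\beta^{k-1},U_\beta^{k-1}]_3 .\end{aligned}$$

Consider a contraction of vectors of index $k$. Its creation term has the form required at index $k+1$. By the inclusions at index $k$ and the orthogonality of the $H_\beta$, its annihilation terms lie in $X_\alpha+U_\alpha^{k-1}$ or in $\mathbb R\theta^*+W^{k-1}$. This closes the induction.

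Components in $X_\alpha$ or $\mathbb R\theta^*$ arise only through $S_1^*$ and $S_4^*$, so the other annihilation terms lie in $U_\alpha^{k-1}$ or $W^{k-1}$. Continuity extends the conclusion to the closures. ∎

Fix $\alpha$ and drop it from the notation. Let $\bar x(t)$ and $\bar\theta$ be the projections of $x(t)$ on $U$ and of $\theta^*$ on $W$. Define

$$m=|\bar\theta|^2=1-\varepsilon,\qquad Q(t,s)=\langle\bar x(t),\bar x(s)\rangle,\qquad\Sigma=C-Q,\qquad K=g_1m+g_2Q .$$

By symmetry these do not depend on $\alpha$. Lemma 6, applied to $M(\cdot,v,\vartheta)$ and $N(\cdot,v,w)$, shows that $[U,W]_1$ and $[U,U]_4$ lie in $U$. The unknown part of the force,

$$\zeta=\sqrt{g_1}\big([x,\theta^*]_1-[\bar x,\bar\theta]_1\big)+\sqrt{g_2/2}\,\big([x,x]_4-[\bar x,\bar x]_4\big),$$

has Gram kernel $V=G(C,1)-G(Q,m)$. Since $x(T)\in U$, equation (3.1) gives

$$\tilde x(t)\equiv-\int_t^T\tilde\zeta(s)\,ds\pmod U.\tag{5.1}$$

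### 5.3 A self-consistent inequality

Set $\nu_0=0$ if the initial states are observed, and $\nu_0=1$ otherwise. Integrals of kernels without a specified domain are over $[0,T]^2$.

**Lemma 7.** *For $0<\beta<1$, the kernel $\Pi=\mathcal R_{\beta K}(0,\cdot)$ is positive semidefinite, and*

$$n(1-\beta)\,g_1\varepsilon\int\Pi\,\tilde Q\ \le\ \sigma\Big(\nu_0+\int\Pi\,\tilde V\Big).$$

*Proof.* Let $\mathcal F=W\oplus U$ and $\phi(t)=(\sqrt{g_1}\,\bar\theta,\sqrt{g_2}\,\bar x(t))\in\mathcal F$. The Gram kernel of $\phi$ is $K$. Define

$$\rho_0=1,\qquad\rho_{k+1}(t)=\int_0^t\rho_k(s)\otimes\phi(s)\,ds .$$

The Gram kernel $\Pi_k$ of $\rho_k$ is the $k$-th term of $\mathcal R_K(0,\cdot)$, so $\Pi=\sum_k\beta^k\Pi_k$. Put $\nu_{k+1}=\nu_k+\int\Pi_k\tilde V$.

**Noisy measurements of the force.** We construct operators $\mathcal O_k:\mathcal F^{\otimes k}\to U$ of the form

$$\mathcal O_kf=\int_0^T\langle f,\rho_k(t)\rangle\,\tilde\zeta(t)\,dt+Z_kf,\tag{5.2}$$

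where $\|Z_k\|^2\le\nu_k$ and the range of $Z_k$ is orthogonal to the ranges of $S_1$ and $S_4$. The two terms of (5.2) are then orthogonal. The first has squared Hilbert–Schmidt norm $\int\Pi_k\tilde V$, so $\|\mathcal O_k\|^2\le\nu_{k+1}$.

For $k=0$, equation (5.1) at $t=0$ shows that $z+\int\tilde\zeta\in U$. We take $Z_0=z$, or $Z_0=0$ if $z$ is observed.

For the induction step, take $u=\mathcal O_kf$ and $v=(\vartheta,w)\in\mathcal F$. The vector

$$M(u,\cdot,\vartheta)+2^{-1/2}\big(N(u,\cdot,w)+N(u,w,\cdot)\big)$$

belongs to $U$. Its creation part is $\mathcal S(u\otimes v)$, where $\mathcal S$ is an isometry into the sum of the ranges of $S_2,S_5,S_6$. By Lemma 6, modulo $U$ only the annihilation terms $S_1^*u$ and $S_4^*u$ remain, and they act only on the first term of (5.2). The vector is therefore congruent to

$$\mathcal S(u\otimes v)+\int_0^T\langle f\otimes v,\rho_k(t)\otimes\phi(t)\rangle\,\tilde x(t)\,dt .$$

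Insert (5.1), exchange the integrals and change the sign. This gives (5.2) at level $k+1$ on elementary tensors, with $Z_{k+1}=-\mathcal S(\mathcal O_k\otimes1)$. Linearity and continuity complete the step.

**Reading out the control.** Let $h_k=\int_0^T\rho_k(t)\otimes e^{\Lambda(t)}\bar x(t)\,dt$, so that $|h_k|^2=\int\Pi_k\tilde Q$. For $w\in U$, Lemma 6 gives

$$M(\mathcal O_kf,w,\cdot)\equiv\sqrt{g_1}\,\langle f\otimes w,h_k\rangle\,\theta^*+\sqrt\sigma\,S_3(\mathcal O_kf\otimes w)\pmod W .$$

The left side lies in $W$. Extend the right side linearly in $f\otimes w$ and, when $h_k\neq0$, evaluate it at $h_k/|h_k|$. This shows that $W$ contains

$$\sqrt{g_1}\,|h_k|\,\theta^*+\eta_\alpha,\qquad|\eta_\alpha|^2\le\sigma\nu_{k+1},\qquad\eta_\alpha\in S_3(H_\alpha\otimes H_\alpha).$$

The $\eta_\alpha$ are mutually orthogonal. Averaging over $\alpha$ yields

$$n\,g_1\varepsilon\int\Pi_k\tilde Q\le\sigma\Big(\nu_0+\sum_{j\le k}\int\Pi_j\tilde V\Big),$$

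which is also trivially true when $h_k=0$. Multiply by $(1-\beta)\beta^k$ and sum over $k$. ∎

### 5.4 Proof of Theorem 3

Suppose that $\varepsilon\ge\delta$. By Theorem 2, $\varepsilon\lesssim\sigma/n\lesssim1/A$, so we may take $\varepsilon$ smaller than any given constant. The idea is to locate the time at which the backward reconstruction of the trajectory fails, and to show that Lemma 7 then forces $n$ to be small.

**Step 1: positivity.** Let $P_U$ be the projection on $U$. Since $C\ge0$ and $2P_U-1$ is unitary,

$$2Q(t,s)=C(t,s)+\langle x(t),(2P_U-1)x(s)\rangle\ge-\mu_+ .$$

Condition (H) is equivalent to $g_2\mu_+<2g_1$. Hence $0\le K\lesssim1$ pointwise when $\varepsilon$ is small. This is the only use of (H).

**Step 2: backward reconstruction.** Write $\preceq$ for the positive semidefinite order on kernels. It is preserved by pointwise multiplication with a positive semidefinite kernel. Put $K_*=g_1m+g_2C=K+g_2\Sigma$. From

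$$V=g_1\varepsilon C+g_1m\Sigma+\tfrac12g_2(C+Q)\Sigma$$

and $0\preceq Q\preceq C$, we get

$$g_1m\Sigma\preceq V\preceq g_1\varepsilon C+K_*\Sigma.\tag{5.3}$$

By (5.1), $\tilde\Sigma$ is dominated in this order by the kernel $p\mapsto\int_{q>p}\tilde V(q)\,dq$. Iterate this bound with (5.3). The remainder decays factorially, and we obtain

$$\tilde\Sigma\preceq\tilde D,\qquad\tilde V\preceq g_1\varepsilon\tilde C+K_*\tilde D,\qquad\tilde D(p):=g_1\varepsilon\int_{q>p}\mathcal R_{K_*}(p,q)\,\tilde C(q)\,dq.\tag{5.4}$$

The function $\tilde D(t,t)$ is continuous, nonincreasing, and zero at $T$. Let $t_0$ be the least $t\in[0,T]$ with $\tilde D(t,t)\le e^{2\Lambda(t)}$. Equality holds at $t_0$ if $t_0>0$. Set

$$p_0=(t_0,t_0),\qquad\Omega=[t_0,T]^2,\qquad\tau=2+T-t_0,\qquad\beta=1-1/\tau .$$

For $t\ge t_0$ we have $\Sigma(t,t)\le e^{-2\mu_-(t-t_0)}$. By Cauchy–Schwarz,

$$\int_\Omega|\Sigma|\lesssim1.\tag{5.5}$$

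If $t_0\le T-1$, keeping only $q\in[T-1,T]^2$ in (5.4) gives $\tilde D(p_0)\gtrsim\varepsilon e^{2\Lambda(T)}$. In all cases, therefore,

$$\varepsilon\lesssim e^{-2\mu_-(T-t_0)},\qquad\tau\lesssim\min\{T,\log(1/\varepsilon)\}.\tag{5.6}$$

**Step 3: noise from times after $t_0$.** Let $\Pi=\mathcal R_{\beta K}(0,\cdot)$ and $J=g_1\varepsilon\int\Pi\tilde C>0$. Put $K_+=K+g_2|\Sigma|$, which dominates both $\beta K$ and $K_*$ pointwise. By (5.5) and Lemma 2(c,d),

$$\mathcal R_{(1+1/\tau)K_+}(p,q)\lesssim\mathcal R_{\beta K}(p,q)\qquad\text{for }p\le q\text{ in }\Omega.\tag{5.7}$$

A chain from $0$ to $q\in\Omega$ consists of points outside $\Omega$ followed by points inside. Let $p$ be the coordinatewise maximum of $p_0$ and the outside points. Integrating over the outside points gives

$$\Pi(q)=\int_{p\le q}\mathcal R_{\beta K}(p,q)\,\lambda(dp),\tag{5.8}$$

where $\lambda$ is a measure on $\Omega$ that does not depend on $q$. It is nonnegative by Step 1, and $\lambda(\{p_0\})=\Pi(p_0)$.

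Equations (5.4) and (5.8) now give

$$\int_\Omega\Pi\tilde V\le g_1\varepsilon\int\lambda(dp)\int_{q>p}\tilde C(q)\Big[\mathcal R_{\beta K}(p,q)+\int_{p<p'<q}\mathcal R_{\beta K}(p,p')K_*(p')\mathcal R_{K_*}(p',q)\,dp'\Big]dq .$$

In the bracket, a chain of $j$ points appears $j+1$ times, each time with weight at most $\prod_iK_+(p_i)$. Since $j+1\le\tau(1+1/\tau)^j$, inequality (5.7) bounds the bracket by $O(\tau)\,\mathcal R_{\beta K}(p,q)$. Using (5.8) again, we find

$$\int_\Omega\Pi\tilde V\lesssim\tau J.\tag{5.9}$$

Keeping only the atom of $\lambda$ at $p_0$, and using $\mathcal R_{K_*}\lesssim\mathcal R_{\beta K}$ on $\Omega$, we also get

$$\Pi(p_0)\tilde D(p_0)\lesssim J.\tag{5.10}$$

**Step 4: noise from times before $t_0$.** Suppose $t_0>0$. On $[0,t_0]^2$ we have $1\le\Pi\le\Pi(p_0)$ and $|V|\lesssim1$. Since $\mu\ge\mu_-$,

$$\nu_0+\int_{[0,t_0]^2}\Pi\tilde V\lesssim\Pi(p_0)e^{2\Lambda(t_0)}=\Pi(p_0)\tilde D(p_0)\lesssim J.\tag{5.11}$$

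If $t_0=0$ and the initial states are observed, the left side vanishes. If they are not observed, then $T\ge A\log(1/\delta)$, and (5.6) excludes $t_0=0$ for large $A$.

**Step 5: conclusion.** The kernel $\Pi\tilde V$ is positive semidefinite. Its total integral is thus at most twice the sum of its integrals over $[0,t_0]^2$ and $\Omega$. By (5.9) and (5.11),

$$\nu_0+\int\Pi\tilde V\lesssim\tau J .$$

By the first inequality in (5.3),

$$g_1\varepsilon\int\Pi\tilde Q=J-g_1\varepsilon\int\Pi\tilde\Sigma\ \ge\ J-\frac\varepsilon m\int\Pi\tilde V\ \ge\ \big(1-O(\varepsilon\tau)\big)J .$$

Since $\varepsilon$ is small, (5.6) shows that this is at least $J/2$. Lemma 7 now reads $nJ/(2\tau)\lesssim\sigma\tau J$. Therefore

$$n\lesssim\sigma\tau^2\lesssim\sigma\min\{T,\log(1/\delta)\}^2,$$

which contradicts the hypothesis when $A$ is large. Hence $\varepsilon<\delta$. ∎

## 6 Conclusions and Perspectives

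In the quadratic model of [1], no choice of optimizer removes the exponential cost in $T$ of online backpropagation. The same data determine the control to any fixed accuracy with a sample size independent of $T$. Under (H), a single sample size of order $\sigma T^2$ gives every accuracy. It therefore also gives arbitrarily small test loss, because at fixed $T$ the flow is Lipschitz in the control with a constant independent of $d$.

Three questions remain open.

- Theorem 1 uses each trajectory once. It does not cover empirical risk minimization, where the student can revisit a trajectory and move toward its endpoint.
- We have not proved that Theorem 3 is optimal. About $\sigma$ trajectories provide as many equations as unknowns, and we do not know whether $O(\sigma)$ trajectories give arbitrarily small error at every horizon. We also do not know whether (H) can be removed.
- The Hebbian rule costs one contraction per trajectory. For Theorem 3 we have only shown that the number of contractions is independent of $d$, and a bound in terms of $T$ and $\delta$ would be useful.
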